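\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\znac}{z^{NAC}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
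\DeclareMathOperator{\proj}{proj}

\title{Optimal Aggregation of Nonanticipativity Constraints\\ in Two-Stage Stochastic Mixed-Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated column generation computes the Dantzig--Wolfe bound of a two-stage stochastic mixed-integer program from a master problem in which the nonanticipativity constraints of each first-stage variable are summed over groups of scenarios. We ask how many such rows are needed when the groups are chosen optimally. We answer this question for nondegenerate problems with $K$ sampled scenarios, finitely many possible feasible sets, and continuously distributed costs. Recovering the bound exactly takes $\bar dK+O(\sqrt K)$ rows, where $\bar d$ is the expected dimension of the face of a scenario polytope that contains the relaxed solution. With $R$ rows and $K$ large, the smallest gap is of order $R^{-\beta}$, up to a logarithmic factor that we remove in many cases. We give a formula for $\beta$ in terms of the strengths, or fractional base packing numbers, of matroids associated with such faces. Every rational $\beta\ge1$ occurs for a pure binary program, and using $s$ partitions per variable multiplies $\beta$ by $s$. For discrete costs, we show that the same question contains the arithmetic Kakeya conjecture.
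\end{abstract}

\section{Introduction}
\label{sec:intro}

In a two-stage stochastic mixed-integer program (SMIP), a decision $x\in\R^n$ is fixed in advance and a recourse decision $y$ is chosen once the scenario is known. We consider $K$ equally weighted scenarios, indexed by $[K]=\{1,\dots,K\}$. Scenario $k$ has a bounded mixed-integer linear set $\D_k$ of feasible points $u=(x,y)$ and a cost vector $g_k=(\vc_k,\vq_k)$. We write $x(u)$ for the first-stage part of $u$, $P_k=\conv(\D_k)$ for the scenario polytope, and $\Q$ for the polytope defined by the first-stage constraints. Dual decomposition \cite{CS} and Dantzig--Wolfe decomposition \cite{LS} both yield the \emph{nonanticipativity bound}
\[
\znac=\min\Bigl\{\frac1K\sum_{k=1}^K g_k^\top u_k:\ \bar x\in\Q,\ \ u_k\in P_k,\ \ x(u_k)=\bar x\quad\forall k\in[K]\Bigr\}.
\]
The $nK$ equations $x(u_k)=\bar x$ are the \emph{nonanticipativity constraints} (NACs).

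Kothari, Luedtke and Marshall \cite{KLM} recently proposed computing $\znac$ with aggregated NACs. An \emph{aggregation} $\G=(\G_1,\dots,\G_n)$ consists of one partition of $[K]$ for each first-stage variable. Replacing the NACs by
\begin{equation}
\label{eq:agg}
\sum_{k\in G}x_i(u_k)=|G|\,\bar x_i\qquad\forall\, i\in[n],\ G\in\G_i
\end{equation}
gives a bound $z(\G)\le\znac$ from a master problem with $|\G|=\sum_i|\G_i|$ linking rows. Their method refines the partitions until the two bounds agree. In their experiments it used on average $6.3\%$ of the NACs on one problem class and $40.7\%$ on another, while the only guarantee they give is the trivial one, $|\G|\le nK$.

We ask which properties of an instance determine how far its NACs can be aggregated. Define
\[
\Delta_K(R)=\min_{|\G|\le R}\bigl(\znac-z(\G)\bigr),
\qquad
R_K=\min\{R:\Delta_K(R)=0\}.
\]
These quantities limit every rule for forming, splitting or merging groups. Aggregation forces the multipliers within a group to be equal, so rounding a bounded set of optimal multipliers gives $\Delta_K(R)=O(1/R)$. This rate need not be the right one, because different variables may use different partitions. Suppose, for instance, that optimality prescribes only the sum $\pi_1+\pi_2$ of two multipliers of a scenario. Then $R$ values for each multiplier provide $R^2$ sums. Our main result determines the gain available from this effect in general.

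Row aggregation in column generation has been developed for set-partitioning, packing and covering models \cite{CCDY,EVSD,PC}. Error bounds for a \emph{given} row aggregation go back to Zipkin \cite{Zip}, and restricted multipliers also underlie Lagrangian dual decision rules \cite{DBL}. The closest result on the \emph{smallest} partition is due to Song and Luedtke \cite{SL}. They aggregate the second-stage problems of a stochastic linear program and show that, for simple recourse, a partition of size independent of $K$ suffices. Angulo and Dey \cite{AD} compare families of nonlinear coupling rows by the number needed to close the gap of a decomposed integer program. We know of no earlier work that determines $R_K$ or the decay of $\Delta_K(R)$.

Our proofs use several established ideas. The stability of a sharp optimum under sampling is due to Shapiro and Homem-de-Mello \cite{SH}, and the polyhedral structure of recourse functions with random costs is studied in \cite{FGL}. The volume argument behind our lower bound is standard in quantization \cite{GL}. The upper bound uses a second-moment calculation like the one for small subgraphs of random graphs \cite{Bol}, followed by rounding of Shapley--Folkman type \cite{Starr}. The main new step is a description, at all scales, of the set of optimal multipliers of a scenario. It is needed because rare scenarios with nearly tied recourse solutions can determine the rate.

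\paragraph{Contributions.}
Items (i) and (ii) hold under the sampling model of Section~\ref{sec:model}.
\begin{enumerate}[label=(\roman*)]
\item We prove that $R_K=\sum_kd_k+O(\sqrt K)$ in mean, where $d_k$ is the dimension of the smallest face of $P_k$ that contains the relaxed solution of scenario $k$ (Theorem~\ref{thm:exact}). The error term is best possible.
\item We prove that $\E\Delta_K(R)$ is of order $R^{-\beta}$ up to a power of $\log R$, once $K$ exceeds a polynomial in $R$ (Theorem~\ref{thm:rate}). The exponent is
\[
\beta=\min_{\varphi}\,(1+\dim\varphi)\,\sigma(\varphi),
\]
where $\varphi$ ranges over the faces of the convexified recourse problem that can be optimal and $\sigma(\varphi)$ is the strength of a matroid on the first-stage variables. There is no logarithmic loss if only vertices attain the minimum.
\item We show that every rational exponent $\beta\ge1$ occurs, that assignment constraints force $\beta>1$, and that overlapping groups multiply the exponent. We also show that for one job and $n$ machines with equally spaced costs, $R_K$ equals the arithmetic Kakeya function up to a factor of $n$.
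\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:sampled} introduces the model and describes the optimal multipliers. Section~\ref{sec:size} proves the two theorems, and Section~\ref{sec:applications} applies them to structured problems.

\section{Aggregated Relaxations of Sampled Problems}
\label{sec:sampled}

Section~\ref{sec:lagrangian} expresses the aggregation gap in terms of multipliers, Section~\ref{sec:model} states our assumptions, and Section~\ref{sec:structure} shows how much freedom there is in choosing optimal multipliers. We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball in $\R^n$, and $\R^J$ for the vectors of $\R^n$ supported on $J\subseteq[n]$. Faces are nonempty.

\subsection{Lagrangian Relaxation Review}
\label{sec:lagrangian}

We assume that all scenario polytopes have the same projection $X\subseteq\Q$ onto the first-stage variables, as they do under relatively complete recourse. For $x\in X$, let
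\[
f_k(x)=\min\{g_k^\top u:u\in P_k,\ x(u)=x\},\qquad F_K=\frac1K\sum_kf_k,
\]
so that $\znac=\min_XF_K$. Given $x^*\in X$, define the \emph{loss} of a multiplier $\pi\in\R^n$ in scenario $k$ as
\begin{equation}
\label{eq:loss}
\ell_k(\pi)=f_k(x^*)-\min_{u\in P_k}\bigl\{g_k^\top u-\pi^\top(x(u)-x^*)\bigr\}.
\end{equation}
The loss is nonnegative, convex, and Lipschitz with constant $\operatorname{diam}X$. Its zero set $\Pi_k$ is the subdifferential of $f_k$ at $x^*$.

Let $\M(\G)$ be the space of all $(\pi_1,\dots,\pi_K)\in(\R^n)^K$ whose $i$th coordinates are constant on each group of $\G_i$, for every $i$. Its dimension is $|\G|$.

\begin{lemma}
\label{lem:dual}
If $x^*$ minimizes $F_K$ over $X$, then, with $\bar\pi=\frac1K\sum_k\pi_k$,
\[
\znac-z(\G)=\min_{\pi\in\M(\G)}\Bigl\{\frac1K\sum_k\ell_k(\pi_k)+\max_{\bar x\in\Q}\bar\pi^\top(x^*-\bar x)\Bigr\}.
\]
The last term is nonnegative, and it vanishes when $\bar\pi=0$.
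\end{lemma}

\begin{proof}
Dualizing \eqref{eq:agg} gives the Lagrangian $\frac1K\sum_k[g_k^\top u_k-\pi_k^\top(x(u_k)-\bar x)]$ with $\pi\in\M(\G)$. Its minimum over $u_k\in P_k$ and $\bar x\in\Q$ is $F_K(x^*)$ minus the expression in braces. Linear programming duality gives the identity. The last term is nonnegative because $x^*\in\Q$.
\end{proof}

Any multipliers define an aggregation, obtained by grouping equal values of each coordinate. Our task is therefore to find multipliers with small losses whose coordinates take few values.

\subsection{Sampling Model}
\label{sec:model}

The scenarios are independent draws from one distribution. We drop the index $k$ when discussing a single draw.
\begin{enumerate}[label=(A\arabic*)]
\item A scenario belongs to one of finitely many classes $\omega$, each of positive probability. The class determines the polytope $P_\omega$. Given $\omega$, the cost $g$ is distributed on a compact convex set $\Gamma_\omega$. Its density with respect to Lebesgue measure on $\aff\Gamma_\omega$ is bounded above and away from zero on $\Gamma_\omega$.
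\item The function $F=\E f$ has a unique minimizer $x^*$ over $X$.
\end{enumerate}
A pure integer problem with fixed variable bounds has finitely many possible feasible sets, however its constraint data are distributed. In \eqref{eq:loss} we now take $x^*$ from (A2).

Let $Y_\omega=\{u\in P_\omega:x(u)=x^*\}$ be the feasible set of the convexified recourse problem. We call a face $\varphi$ of $Y_\omega$ \emph{active} if, for some $g\in\Gamma_\omega$, every point of $\varphi$ minimizes $g^\top u$ over $Y_\omega$. For any face $\varphi$ of $Y_\omega$, let $\hat\varphi$ be the smallest face of $P_\omega$ containing it. Then $\ri\varphi\subseteq\ri\hat\varphi$ and $\varphi=\hat\varphi\cap Y_\omega$. Let $T(\varphi)$ be the linear space parallel to $\hat\varphi$, and let
\[
L(\varphi)=\{x(e):e\in T(\varphi)\}\subseteq\R^n .
\]
\begin{enumerate}[label=(A\arabic*),start=3]
\item For every active face $\varphi$ of $Y_\omega$: (a) there is no nonzero $e\in T(\varphi)$ for which $g^\top e$ is constant on $\Gamma_\omega$, and (b) the cost that makes $\varphi$ active can be chosen in $\ri\Gamma_\omega$.
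\end{enumerate}
Part (a) is automatic if $\Gamma_\omega$ is full-dimensional. It also holds for deterministic $\vc$ and full-dimensional $\vq$, provided that no nonzero direction in $T(\varphi)$ leaves $y$ unchanged. Part (b) excludes the borderline case of a face that is optimal only on the boundary of the support. We use (a) in the following form:
\begin{enumerate}[label=(D)]
\item If $\varphi$ is an active face of $Y_\omega$ and $e_1,\dots,e_t\in T(\varphi)$ are linearly independent, then $g^\top e_1,\dots,g^\top e_t$ extend to affine coordinates on $\aff\Gamma_\omega$. Given $\omega$, they therefore have a bounded joint density with compact support.
\end{enumerate}

By (D), $g_k$ almost surely has a unique minimizer $u_k^*$ over its set $Y_\omega$. Let $d_k=\dim T(\{u_k^*\})$ be the dimension of the smallest face of $P_k$ containing $u_k^*$, and let $\bar d=\E d_k$. This face meets $Y_\omega$ only at its relative interior point $u_k^*$, so $d_k=\dim L(\{u_k^*\})\le n$.

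For nonempty $J\subseteq[n]$, let $\nu_J(\varphi)=\dim(L(\varphi)\cap\R^J)$. With the convention $|J|/0=\infty$, define
\begin{equation}
\label{eq:beta}
\sigma(\varphi)=\min_{\emptyset\ne J\subseteq[n]}\frac{|J|}{\nu_J(\varphi)},
\qquad
\beta=\min_{\varphi\text{ active}}(1+\dim\varphi)\,\sigma(\varphi),
\end{equation}
where the second minimum ranges over all classes. Both numbers lie in $[1,\infty]$.

To interpret $\sigma(\varphi)$, take a matrix with row space $L(\varphi)$ and let $\operatorname{rk}$ be the rank function of its columns. Then $\nu_J(\varphi)=\operatorname{rk}([n])-\operatorname{rk}([n]\setminus J)$, so $\sigma(\varphi)$ is the \emph{strength} of the column matroid \cite{CGHL}. By Edmonds' theorem \cite{Edm}, it is the largest ratio $p/p'$ for which there are $p$ bases using each element at most $p'$ times.

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. All constants may depend on $\Q$ and the scenario distribution, but not on $K$, $R$ or the sample. We use one standard fact about parametric linear programs, which follows from the Lipschitz continuity of parallel sections of a polytope \cite{WW}:
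\begin{enumerate}[label=(L)]
\item For each class and every vector $g$, the function $f$ is Lipschitz on $X$ with constant $C\|g\|$. Hence it has a subgradient of norm at most $C\|g\|$ at every point of $X$.
\end{enumerate}

The first assertion of the next lemma is the phenomenon identified in \cite{SH}.

\begin{lemma}
\label{lem:sharp}
There are constants $\rho,\Lambda>0$ and events $\A_K$ with $\Prob(\A_K)\ge1-Ce^{-cK}$ on which the following hold. The point $x^*$ is the unique minimizer of $F_K$. For every $b\in\rho\B$, there are $\pi_k\in\Pi_k\cap\Lambda\B$, $k\in[K]$, with average $b$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the finite set of all vertices of all intersections of projections of faces of the $P_\omega$. By (A2), there is $\rho>0$ with $F(v)-F(x^*)\ge2\rho\|v-x^*\|$ for all $v\in\mathcal V$. Let $\A_K$ be the event that
\begin{equation}
\label{eq:sharp}
F_K(x)-F_K(x^*)\ge\rho\|x-x^*\|
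\end{equation}
for all $x\in\mathcal V$. Hoeffding's inequality gives the probability bound.

Given any $x\in X$, take a subgradient $\pi_k$ of $f_k$ at $x$, and consider the face of $P_k$ that minimizes $g_k^\top u-\pi_k^\top x(u)$. Its projection contains $x$, and $f_k$ is affine on this projection. Thus $F_K$ is affine on a polytope that contains $x$ and has its vertices in $\mathcal V$. By convexity of the norm, \eqref{eq:sharp} holds throughout $X$ on $\A_K$.

Let $\Lambda_0$ be a common Lipschitz constant of all possible $f$, set $\Lambda=\Lambda_0+\rho$, and define $\tilde f_k(x)=\min_{x'\in X}\{f_k(x')+\Lambda\|x-x'\|\}$ on $\R^n$. This is a convex $\Lambda$-Lipschitz extension of $f_k$. Let $\hat x$ be the point of $X$ nearest to $x$. For $x'\in X$, both $\|x'-\hat x\|$ and $\|x-\hat x\|$ are at most $\|x-x'\|$, so $\tilde f_k(x)\ge f_k(\hat x)+\rho\|x-\hat x\|$. Hence the average of the $\tilde f_k$ satisfies \eqref{eq:sharp} on all of $\R^n$, and $b$ is one of its subgradients at $x^*$. The subdifferential sum rule now gives the $\pi_k$.
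\end{proof}

\subsection{Structure of the Optimal Multipliers}
\label{sec:structure}

The set $\Pi$ can be thin when other recourse solutions are nearly optimal. We record these near ties by a chain of faces. Consider a scenario with a unique minimizer $u_0$ over $Y$, and let $\gamma(u)=g^\top u-f(x^*)\ge0$ for $u\in Y$. Let $w_*\in(0,1]$ be a constant, to be fixed in Lemma~\ref{lem:shape}. Start with $\varphi_0=\{u_0\}$. Given $\varphi_j$, set
\[
w_{j+1}=\min\bigl(\{w_*\}\cup\{\gamma(u):u\text{ is a vertex of }Y\text{ outside }\varphi_j\}\bigr).
\]
If $w_{j+1}=w_*$, stop and set $l=j$. Otherwise let $u_{j+1}$ be the first vertex, in a fixed order, that attains the minimum. Let $\varphi_{j+1}$ be the smallest face of $Y$ containing $\varphi_j$ and $u_{j+1}$. The dimensions increase strictly, so $l\le\dim Y$. Also $w_1\le\dots\le w_{l+1}=w_*$ and $L(\varphi_0)\subseteq\dots\subseteq L(\varphi_l)$.

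\begin{lemma}
\label{lem:shape}
For sufficiently small constants $w_*$ and $c_0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every $\varphi_j$ is active, and $\gamma\le Cw_j$ on $\varphi_j$ for $1\le j\le l$.
\item There is $\pi^\circ$ with $\|\pi^\circ\|\le C$ such that $\pi^\circ+W\subseteq\Pi$, where
\[
W=c_0\sum_{j=0}^l w_{j+1}\bigl(\B\cap L(\varphi_j)^\perp\bigr)\subseteq\B .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The barycenter of $u_0,\dots,u_j$ lies in $\ri\varphi_j$, and $\gamma$ is at most $w_j$ there. The barycenter is a convex combination of all vertices of $\varphi_j$ with positive weights. Only finitely many barycenters can occur, so these weights can be bounded below by a constant. Since $\gamma\ge0$, we obtain $\gamma\le C_1w_j$ on $\varphi_j$, with $C_1$ independent of $w_*$. If a face $\varphi$ is not active, then $\max_\varphi\gamma$ is a positive continuous function of $g$ on the compact set $\Gamma_\omega$. Choose $w_*$ so that $C_1w_*$ is below the minima of all these finitely many functions. Then every $\varphi_j$ is active.

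(b) For each face of $P$, fix an affine function that vanishes on the face and takes values in $(0,1]$ at the other vertices of $P$. Let $s_j$ be the function for $\hat\varphi_j$. We have $\gamma\ge w_{j+1}s_j$ at every vertex of $Y$, with equality at $u_0$. The minimum of $g^\top u-w_{j+1}s_j(u)$ over $Y$ is therefore $f(x^*)$. Applying (L) to this objective gives $\pi^j$ with $\|\pi^j\|\le C$ and
\[
g^\top u-w_{j+1}s_j(u)-(\pi^j)^\top(x(u)-x^*)\ge f(x^*)\qquad\forall u\in P .
\]
Let $v\in L(\varphi_j)^\perp$ satisfy $\|v\|\le cw_{j+1}$. For small $c$ we have $v^\top(x(u)-x^*)\le w_{j+1}s_j(u)$ at every vertex $u$ of $P$. Indeed, both sides vanish on $\hat\varphi_j$, and $s_j$ is bounded away from zero at the other vertices. Hence $\pi^j+v\in\Pi$. Since $\Pi$ is convex, the claim follows with $\pi^\circ$ the average of $\pi^0,\dots,\pi^l$.
\end{proof}

Moving multipliers within the sets $\Pi_k$ changes their average, which is penalized in Lemma~\ref{lem:dual}. We control the average by preparing $2n$ candidates for each scenario and selecting among them afterwards.

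\begin{lemma}
\label{lem:balance}
There is a constant $\eta>0$ such that, on $\A_K$, there are \emph{centers} $\hat\pi_k^a$, $k\in[K]$, $a\in[2n]$, of norm at most $C$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\hat\pi_k^a+\eta W_k\subseteq\Pi_k$.
\item For any \emph{candidates} $\tilde\pi_k^a\in\hat\pi_k^a+2\eta\B$, there are $\pi_k\in\conv\{\tilde\pi_k^a:a\in[2n]\}$ with $\sum_k\pi_k=0$ such that $\pi_k$ is one of the candidates $\tilde\pi_k^a$ for all but at most $n$ scenarios.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b^1,\dots,b^{2n}$ be $\pm\rho$ times the coordinate vectors. Lemma~\ref{lem:sharp} gives $\pi_k^a\in\Pi_k\cap\Lambda\B$ with average $b^a$ over $k$. Set $\hat\pi_k^a=(1-\eta)\pi_k^a+\eta\pi_k^\circ$ with $0<\eta<1$. Part (a) follows from Lemma~\ref{lem:shape}(b) and convexity.

For a small constant $\eta$, every candidate satisfies $\|\tilde\pi_k^a-\pi_k^a\|\le\rho/\sqrt n$. Let $\tilde b^a$ be the average of $\tilde\pi_k^a$ over $k$. For each unit vector $v$, some $a$ has $v^\top b^a\ge\rho/\sqrt n$, and hence $v^\top\tilde b^a\ge0$. Thus $0\in\conv\{\tilde b^a\}$, and the system
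\[
\lambda\ge0,\qquad\sum_a\lambda_{k,a}=1\quad\forall k\in[K],\qquad\sum_{k,a}\lambda_{k,a}\tilde\pi_k^a=0
\]
is feasible. A basic solution has at most $K+n$ positive entries, so at most $n$ scenarios have more than one. Take $\pi_k=\sum_a\lambda_{k,a}\tilde\pi_k^a$.
\end{proof}

\section{Size of the Aggregated Master Problem}
\label{sec:size}

We assume (A1)--(A3) throughout this section. Section~\ref{sec:exact} treats exact recovery of $\znac$, and Section~\ref{sec:rate} treats a limited number of rows.

\subsection{Exact Recovery of the Bound}
\label{sec:exact}

The first theorem shows that each dimension of an optimal face costs one row, and that little else is needed.

\begin{theorem}
\label{thm:exact}
Almost surely on $\A_K$, we have $R_K\ge\sum_kd_k$. Moreover,
\[
\E\Bigl|R_K-\sum_{k=1}^Kd_k\Bigr|\le C\sqrt K
\qquad\text{and}\qquad
\E|R_K-\bar dK|\le C\sqrt K .
\]
If $\beta=\infty$, then $R_K\le C$ almost surely on $\A_K$.
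\end{theorem}

\begin{proof}
Suppose that $\A_K$ occurs and $z(\G)=\znac$. Lemma~\ref{lem:dual} gives $\pi\in\M(\G)$ with $\pi_k\in\Pi_k$ for all $k$. Then $u_k^*$ minimizes $g_k^\top u-\pi_k^\top x(u)$ over $P_k$, so this function is constant on the smallest face containing $u_k^*$. That is,
\begin{equation}
\label{eq:slopes}
g_k^\top e=\pi_k^\top x(e)\qquad\forall\,e\in T(\{u_k^*\}),\ k\in[K].
\end{equation}
Condition on the classes of the scenarios. Fix an aggregation $\G$, an active vertex $v_k$ for each scenario, and a basis of each $T(\{v_k\})$. Let $N$ be the total size of these bases. By (D) and independence, the vector of the products of $g_k$ with its basis vectors, over all $k$, has a density on $\R^N$. If $u_k^*=v_k$ for all $k$, then \eqref{eq:slopes} places this vector in a fixed linear image of $\M(\G)$. This has probability zero when $|\G|<N$. There are finitely many choices of $\G$ and $(v_k)$, so the first assertion follows.

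For the upper bound, work on $\A_K$ and fix $\delta\in(0,1]$. The space $L(\{u_k^*\})^\perp$ projects bijectively onto some $n-d_k$ coordinates. For each center $\hat\pi_k^a$, there is therefore a vector $v$ in this space, with $\|v\|\le C\delta$, such that these coordinates of $\hat\pi_k^a+v$ lie in $\delta\Z$. If scenario $k$ has $w_1\ge C_2\delta$ for a suitable constant $C_2$, then $v\in\eta W_k$, and we take $\hat\pi_k^a+v$ as the candidate. Otherwise we call the scenario \emph{thin} and take the center itself. All candidates lie in $\Pi_k$.

Lemma~\ref{lem:balance} gives bounded $\pi_k\in\Pi_k$ with sum zero. By Lemma~\ref{lem:dual}, grouping equal values recovers $\znac$. Counting the values gives
\[
R_K\le\frac C\delta+\sum_kd_k+n\,\#\{\text{thin scenarios}\}+n^2 .
\]
We claim that $\Prob(w_1<s)\le Cs$ for all $s>0$. This is trivial for $s>w_*$. For $s\le w_*$, the event implies $|g^\top(u_1-u_0)|<s$ for two distinct vertices of the active face $\varphi_1$, and (D) with a union bound proves the claim. The expected number of thin scenarios is thus at most $CK\delta$. Take $\delta=K^{-1/2}$. The complement of $\A_K$ contributes at most $nK\cdot Ce^{-cK}$, which proves the first estimate. The second follows from $\operatorname{Var}(\sum_kd_k)\le n^2K$.

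If $\beta=\infty$, then $L(\varphi_l)=\{0\}$, so $W_k\supseteq c_0w_*\B$. All candidates can then be chosen in $(\hat\pi_k^a+\eta W_k)\cap\delta\Z^n$ for a constant $\delta$. This gives $R_K\le C/\delta+n^2$.
\end{proof}

In particular, the smallest fraction of the NACs that recovers the bound converges in mean to $\bar d/n$. The lower bound uses only that there are countably many spaces $\M(\G)$. It therefore holds for arbitrary aggregated NACs with rational weights. In contrast, $n$ rows with real weights suffice \cite[Theorem~1]{KLM}.

\subsection{Bound Quality with a Limited Number of Rows}
\label{sec:rate}

Our main result identifies $\beta$ as the exponent of the best achievable gap. Let $m$ be the largest dimension of an active face.

\begin{theorem}
\label{thm:rate}
Suppose that $\beta<\infty$, and let $R\ge\max\{n,2\}$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item If $K\ge CR^\beta\log R$, then $\Delta_K(R)\ge cR^{-\beta}$ with probability at least $1/2$.
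\item For every $K$, we have $\E\Delta_K(R)\le CR^{-\beta}(\log R)^{m+1}$.
\item If only vertices attain the minimum defining $\beta$, then $\E\Delta_K(R)\le CR^{-\beta}$ for every $K$. This is always the case when $\beta<2$.
\end{enumerate}
\end{theorem}

The two factors in \eqref{eq:beta} have separate roles. With $R$ values per coordinate, the cost slopes along $\hat\varphi$ can be matched only to accuracy $R^{-\sigma(\varphi)}$. The face $\varphi$ is optimal to within this accuracy in a fraction $R^{-\sigma(\varphi)\dim\varphi}$ of the scenarios.

\subsubsection{Lower Bound on the Gap}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Choose a class $\omega$, a face $\varphi$ and a set $J$ attaining the minima in \eqref{eq:beta}. Write $t=\dim\varphi$, $\nu=\nu_J(\varphi)\ge1$ and $\sigma=|J|/\nu$.

We first find $g^\circ\in\ri\Gamma_\omega$ whose set of minimizers over $Y_\omega$ is exactly $\varphi$. By (A3b), some $g'\in\ri\Gamma_\omega$ has a set of minimizers $\varphi'\supseteq\varphi$. The face $\varphi'$ is active. By (A3a), every linear function on $T(\varphi')$ is represented by a vector parallel to $\Gamma_\omega$. Choose such a vector whose set of minimizers over $\varphi'$ is $\varphi$, and add a small positive multiple of it to $g'$.

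Let $e_1,\dots,e_t$ be a basis of the space parallel to $\varphi$, so that $(g^\circ)^\top e_b=0$ for all $b$. Choose $e_1',\dots,e_\nu'\in T(\varphi)$ whose first-stage parts form a basis of $L(\varphi)\cap\R^J$, and let $V$ be the matrix with rows $x(e_a')^\top$. These $t+\nu$ vectors are independent, so by (D) their products with $g$ extend to coordinates on $\aff\Gamma_\omega$. In these coordinates, fix a cube in $\Gamma_\omega$ with center $g^\circ$ and half-side $\varepsilon_0$. Take it so small that every cost in it has all its minimizers over $Y_\omega$ in $\varphi$.

For $0<w\le\varepsilon_0$, call a scenario \emph{critical} if it has class $\omega$, its cost lies in the cube, and $|g^\top e_b|\le w$ for all $b\in[t]$. By (A1), a scenario is critical with probability $p\ge cw^t$. Conditional on this event, $\xi=(g^\top e_a')_{a\in[\nu]}$ has a density bounded by a constant independent of $w$.

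Fix $u^\circ\in\ri\varphi\subseteq\ri\hat\varphi$ and $\tau>0$ such that $u^\circ\pm\tau e_a'\in P_\omega$ for all $a$. In a critical scenario the cost varies by at most $C_3w$ on $\varphi$, so $g^\top u^\circ\le f(x^*)+C_3w$. Substituting the points $u^\circ\pm\tau e_a'$ into \eqref{eq:loss} gives
\begin{equation}
\label{eq:losslower}
\ell(\pi)\ge\tau\|\xi-V\pi\|_\infty-C_3w\qquad\forall\,\pi\in\R^n .
\end{equation}

The vector $V\pi$ depends only on the coordinates in $J$. If $|\G|\le R$ and $\pi\in\M(\G)$, all vectors $V\pi_k$ therefore lie in a set $V(\prod_{i\in J}S_i)$ with $|S_i|\le R$. Such a set has at most $R^{|J|}$ points. Let $\mathcal H$ be the family of open $\varepsilon$-neighborhoods, in the maximum norm, of all such sets. Set
\[
\varepsilon=c_1R^{-\sigma},\qquad w=\frac{\tau\varepsilon}{2C_3}.
\]
For a small constant $c_1$, we have $w\le\varepsilon_0$, and every $H\in\mathcal H$ satisfies
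\[
\Prob(\xi\in H\mid\text{critical})\le CR^{|J|}(2\varepsilon)^\nu=C(2c_1)^\nu\le\tfrac14 .
\]

The aggregation may depend on the sample, so we need an empirical bound that is uniform over $\mathcal H$. A member of $\mathcal H$ is described by at most $nR$ real parameters. Whether it contains a given point is determined by the signs of at most $2nR^n$ affine functions of these parameters. Any $M$ affine functions on $\R^D$ have at most $(2M+1)^D$ sign patterns. If $\mathcal H$ shatters $h$ points, then $2^h\le(4nhR^n+1)^{nR}$, so its VC dimension is at most $CR\log R$.

For a family of VC dimension $h$ and $N$ independent points, the expected largest difference between empirical and true measure is at most $C\sqrt{h/N}$ \cite[Theorem~8.3.23]{Ver}. Suppose that there are $N\ge C_4R\log R$ critical scenarios. For large $C_4$, Markov's inequality shows that, with conditional probability at least $7/8$, no member of $\mathcal H$ contains more than half of their vectors $\xi_k$.

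Since $p\ge cR^{-\sigma t}$ and $\beta-\sigma t=\sigma\ge1$, the hypothesis on $K$ makes $Kp$ as large a multiple of $R\log R$ as we wish. We may thus assume that $N\ge Kp/2\ge C_4R\log R$ with probability at least $7/8$, and that $\Prob(\A_K)\ge3/4$. With probability at least $1/2$, all three events occur. By \eqref{eq:losslower}, every $\pi\in\M(\G)$ with $|\G|\le R$ then has loss at least $\tau\varepsilon/2$ in at least $Kp/4$ scenarios. Lemma~\ref{lem:dual} gives
\[
\Delta_K(R)\ge\frac{p\tau\varepsilon}{8}\ge cR^{-\sigma(1+t)}=cR^{-\beta}.\qedhere
\]
\end{proof}

\subsubsection{Upper Bound on the Gap}

We choose the permitted values of each coordinate at random. The next lemma shows that the resulting grid is likely to meet any convex set whose coordinate projections are all large.

\begin{lemma}
\label{lem:grid}
Let $U\subseteq[-B,B]^n$ be a compact convex set with nonempty interior. For each $i\in[n]$, independently, let $S_i$ consist of $r$ independent uniform points of $[-B,B]$. Then
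\[
\Prob\bigl(U\cap(S_1\times\dots\times S_n)=\emptyset\bigr)\le2^n\sum_{\emptyset\ne J\subseteq[n]}\frac{(2B)^{|J|}}{r^{|J|}\vol_J(\proj_JU)} .
\]
\end{lemma}

\begin{proof}
Rescale so that $2B=1$. Let $Z$ count the index tuples in $[r]^n$ whose grid point lies in $U$, so that $\E Z=r^n\vol U$. Let $a_J$ be the largest volume of a section of $U$ obtained by fixing the coordinates in $J$, with $a_{[n]}=1$. At most $r^{2n-|J|}$ ordered pairs of tuples agree exactly on $J$. Both points of such a pair lie in $U$ with probability at most $a_J\vol U$, and they are independent if $J=\emptyset$. By Chebyshev's inequality,
\[
\Prob(Z=0)\le\frac{\operatorname{Var}Z}{(\E Z)^2}\le\sum_{J\ne\emptyset}\frac{a_J}{r^{|J|}\vol U}.
\]
It remains to show $\vol U\ge2^{-n}a_J\vol_J(\proj_JU)$, a weak form of an inequality of Rogers and Shephard \cite{RS}. Let the largest section lie over $v_0$. For every $v\in\proj_JU$, convexity shows that the section over $(v+v_0)/2$ contains a translate of the largest section scaled by $1/2$. Integrating over these midpoints gives the inequality.
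\end{proof}

We apply this to enlargements of the set $W$ from Lemma~\ref{lem:shape}. For $\delta\in(0,1]$, let
\[
V_J(\delta)=\vol_J\bigl(\proj_J(W+\delta\B)\bigr).
\]
This volume is small in scenarios with near ties. The next lemma weighs that against the probability of such scenarios. Fix $\kappa\in[0,1]$ such that
\begin{equation}
\label{eq:kappa}
(1+\kappa)\beta\le(1+\dim\varphi)\,\sigma(\varphi)\qquad\text{for all active $\varphi$ with }\dim\varphi\ge1 .
\end{equation}
We may always take $\kappa=0$, and in case (c) of the theorem we may take $\kappa>0$.

\begin{lemma}
\label{lem:moment}
Let $\emptyset\ne J\subseteq[n]$ and $\theta_J=(1+\kappa)\beta/|J|$. For all $\delta\in(0,1]$,
\[
\E\,V_J(\delta)^{-\theta_J}\le
\begin{cases}
C\delta^{-1}\log^m(2/\delta)&\text{if }\kappa=0,\\
C\delta^{-1-\kappa}&\text{if }\kappa>0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $\nu_j=\nu_J(\varphi_j)$ and $t_j=\dim\varphi_j$. Set $\bar w_0=\delta$, $\bar w_j=\max\{\delta,w_j\}$ for $1\le j\le l$, and $\bar w_{l+1}=1$. This sequence is nondecreasing.

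The projection of $L(\varphi_j)^\perp$ onto $\R^J$ is the orthogonal complement of $L(\varphi_j)\cap\R^J$ in $\R^J$. Only finitely many spaces occur, so $\proj_JW$ contains the ball of radius $cw_{j+1}$ in this complement. Choose an orthonormal basis of $\R^J$ whose first $\nu_j$ vectors span $L(\varphi_j)\cap\R^J$ for each $j$. Along the $a$th basis vector, $\proj_J(W+\delta\B)$ contains a centered segment of half-length $\delta$ if $a\le\nu_0$, $c\bar w_j$ if $\nu_{j-1}<a\le\nu_j$, and $c$ if $a>\nu_l$. Taking the convex hull of these segments gives
\[
V_J(\delta)\ge c\,\delta^{\nu_0}\prod_{j=1}^l\bar w_j^{\,\nu_j-\nu_{j-1}}
=c\prod_{j=0}^l\Bigl(\frac{\bar w_j}{\bar w_{j+1}}\Bigr)^{\nu_j}.
\]
Every $\varphi_j$ is active. Hence $\theta_J\nu_0\le1+\kappa$ by \eqref{eq:beta}, and $\theta_J\nu_j\le1+t_j$ for $j\ge1$ by \eqref{eq:kappa}. All ratios are at most one and $t_0=0$, so
\[
V_J(\delta)^{\theta_J}\ge c\Bigl(\frac{\delta}{\bar w_1}\Bigr)^{\kappa}\prod_{j=0}^l\Bigl(\frac{\bar w_j}{\bar w_{j+1}}\Bigr)^{1+t_j}
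=c\,\delta^{1+\kappa}\,\bar w_1^{-\kappa}\prod_{j=1}^l\bar w_j^{\,t_j-t_{j-1}} .
\]
If $l=0$, this reads $V_J(\delta)^{-\theta_J}\le C\delta^{-1-\kappa}$.

Otherwise let $t=t_l$, so that $1\le t\le m$. Choose independent vectors $e_1,\dots,e_t$ such that, for each $j$, the first $t_j$ of them are differences of vertices of $\varphi_j$. By Lemma~\ref{lem:shape}(a), $\delta+|g^\top e_a|\le C\bar w_j$ for $t_{j-1}<a\le t_j$. Since $\bar w_1\le\bar w_j$, we also have $\bar w_1^{\kappa}\le\prod_{j=1}^l\bar w_j^{(t_j-t_{j-1})\kappa/t}$. Therefore
\[
V_J(\delta)^{-\theta_J}\le C\delta^{-1-\kappa}\prod_{a=1}^t\bigl(\delta+|g^\top e_a|\bigr)^{-(1-\kappa/t)} .
\]
Given the class, bound the right side by its sum over all independent tuples of vertex differences of a common active face. There are finitely many such tuples. For each one, (D) bounds the expectation of the product by
\[
C\Bigl(\int_{-C}^{C}(\delta+|s|)^{-(1-\kappa/t)}\,ds\Bigr)^t .
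\]
The integral is at most $C\log(2/\delta)$ if $\kappa=0$, and at most $C$ if $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b) and (c)]
The gap is always at most $C$, so we may assume that $R$ exceeds any given constant. The gap is zero if $R\ge nK$. If $R<nK$, the complement of $\A_K$ contributes at most $Ce^{-cK}\le CR^{-\beta}$ to its expectation. It remains to bound the gap on $\A_K$.

Fix a sample in $\A_K$ and the centers from Lemma~\ref{lem:balance}. For $\delta\in[0,1]$, let
\[
U_k^a(\delta)=\hat\pi_k^a+\eta(W_k+\delta\B).
\]
Every point of this set is a permitted candidate and has loss at most $C\delta$. All these sets lie in a fixed cube $[-B,B]^n$. Let $h=\lceil2\beta\rceil$. For each $i$, let $S_i$ consist of $(\eta/\sqrt n)\Z\cap[-B,B]$ together with $h$ independent batches of $r$ uniform points of $[-B,B]$. The deterministic part ensures that $S=\prod_iS_i$ meets every $U_k^a(1)$. Let $\delta_k^a$ be the least $\delta$ for which $S$ meets $U_k^a(\delta)$, and take a point of this intersection as the candidate.

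Apply Lemma~\ref{lem:balance}(b) and group equal values. This gives at most $\sum_i(|S_i|+n)\le nhr+C$ rows, which is at most $R$ for an integer $r\ge cR$. By Lemma~\ref{lem:dual} and convexity of the loss, every realization of $S$ satisfies
\begin{equation}
\label{eq:gapupper}
\Delta_K(R)\le\frac CK\sum_{k,a}\delta_k^a .
\end{equation}
Let $V_{J,k}$ be the function $V_J$ for scenario $k$. Applying Lemma~\ref{lem:grid} to each batch gives
\[
\Prob_S(\delta_k^a>\delta)\le\min\Bigl\{1,\ C\max_{J\ne\emptyset}\frac1{r^{|J|}V_{J,k}(\delta)}\Bigr\}^h
\le Cr^{-(1+\kappa)\beta}\sum_{J\ne\emptyset}V_{J,k}(\delta)^{-\theta_J}.
\]
The last step uses $\min\{1,s\}^h\le s^{\theta_J}$, which holds because $0<\theta_J\le h$. Consequently,
\[
\E_S\,\delta_k^a\le r^{-\beta}+Cr^{-(1+\kappa)\beta}\sum_{J\ne\emptyset}\int_{r^{-\beta}}^1V_{J,k}(\delta)^{-\theta_J}\,d\delta .
\]
The right side depends only on scenario $k$. By Lemma~\ref{lem:moment}, its expectation is at most $Cr^{-\beta}\log^{m+1}(2r)$ if $\kappa=0$, and at most $Cr^{-\beta}$ if $\kappa>0$. Averaging \eqref{eq:gapupper} over $S$ and then over the sample completes the proof.
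\end{proof}

\section{Application to Structured Problems}
\label{sec:applications}

We now examine how the first-stage structure, ties in the recourse problem, and overlapping groups affect the two theorems. We then turn to discrete costs.

\subsection{Effect of the First-Stage Structure}

Useful information about $\bar d$ and $\beta$ can be obtained without enumerating faces.

\begin{corollary}
\label{cor:structure}
Assume (A1)--(A3).
\begin{enumerate}[label=(\alph*)]
\item If the first stage is binary, then $\bar d$ is at most the number of fractional coordinates of $x^*$. If there are none, then $R_K\le C$ with probability at least $1-Ce^{-cK}$.
\item If the first-stage variables are partitioned into sets of size at most $M$, where $M\ge2$, and each set has a constant sum on $X$, then $\beta\ge M/(M-1)$.
\item We have $\beta=1$ if and only if $L(\varphi)$ contains a coordinate vector for some active vertex $\varphi$.
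\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $x_i^*\in\{0,1\}$, the equation $x_i=x_i^*$ defines a face of $P_\omega$ containing $Y_\omega$. Every $L(\varphi)$ is therefore supported on the fractional coordinates. If there are none, then $\beta=\infty$ and Theorem~\ref{thm:exact} applies.

(b) A set $J$ meets at least $|J|/M$ of the given sets. Each of them gives an equation satisfied by $L(\varphi)\cap\R^J$, and these equations are independent on $\R^J$. Hence $\nu_J(\varphi)\le(1-1/M)|J|$.

(c) By \eqref{eq:beta}, $\beta=1$ exactly when $\R^J\subseteq L(\varphi)$ for an active vertex $\varphi$ and a nonempty $J$.
\end{proof}

Part (b) covers the assignment of jobs to $M$ machines. The next result shows that binary variables alone place no restriction on the exponent.

\begin{proposition}
\label{prop:rational}
For every rational $b\ge1$, there is a pure binary SMIP satisfying (A1)--(A3) with $\beta=b$ and $m=0$. For this problem, $\E\Delta_K(R)=\Theta(R^{-b})$ whenever $K\ge CR^b\log R$.
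\end{proposition}

\begin{proof}
Write $b=p/p'$ with positive integers $p\ge p'$, and let $n=pM$ for a large integer $M$. Divide the columns of a random $\pm1$ matrix of size $p'M\times n$ into $p$ blocks of size $M$, arranged cyclically. A square random $\pm1$ matrix is nonsingular with probability tending to one \cite{Kom}. We may thus fix a matrix in which any $p'$ consecutive blocks form a basis. Let $L_1$ be its row space.

A vector of $L_1$ that vanishes on a basis is zero. Each of these $p$ bases therefore has at least $\dim(L_1\cap\R^J)$ elements in $J$. Summing gives $p'|J|\ge p\dim(L_1\cap\R^J)$, with equality for $J=[n]$. Thus $L_1$ has strength $b$. Let $L_2$ and $L_3$ be distinct lines spanned by $\pm1$ vectors. Each has strength $n\ge b$.

For $\omega\in\{1,2,3\}$, let $Z_\omega$ consist of the points $(\mathbf 1\pm a)/2$, where $a$ ranges over the chosen $\pm1$ generators of $L_\omega$. Take three equally likely classes with $\Q=[0,1]^n$ and
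\[
\D_\omega=\{(x,y)\in\{0,1\}^{n+1}:y=1\text{ or }x\in Z_\omega\}.
\]
Let $(\vc,\vq)$ be uniform on $[-1,1]^n\times[1,2]$. Then $f(x)=\vc^\top x+\vq\,h_\omega(x)$, where $h_\omega\ge0$ vanishes exactly on $\conv Z_\omega$. Since $\E\vc=0$, the unique minimizer of $F$ is the common point $x^*=\mathbf 1/2$ of the three sets $\conv Z_\omega$.

The only active face of $Y_\omega=\{x^*\}\times[0,1]$ is the vertex $\varphi=\{(x^*,0)\}$. It is the center of the face $\conv Z_\omega\times\{0\}$ of $P_\omega$, so $L(\varphi)=L_\omega$. Thus (A3) holds, $m=0$ and $\beta=b$. Theorem~\ref{thm:rate} gives the rate.
\end{proof}

\subsection{Effect of Ties}

The following example shows that faces of positive dimension cannot be omitted from \eqref{eq:beta}, although they are optimal with probability zero. It also shows that the error term in Theorem~\ref{thm:exact} is sharp.

\begin{example}
\label{ex:ties}
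Let $n=1$, $\Q=[0,2]$ and $\D=\{(x,y)\in\Z^2:|x-1|+|y-1|\le1\}$. Let $(\vc,\vq)$ be uniform on $[-1,1]^2$. Then
\[
f(x)=\vc x+\vq-|\vq|\,(1-|x-1|),\qquad x^*=1,\qquad \Pi=[\vc-|\vq|,\ \vc+|\vq|].
\]
Both vertices of $Y=\{1\}\times[0,2]$ are vertices of $P$, so they have infinite strength and $\bar d=0$. The face $Y$ itself is active and has $L(Y)=\R$. Hence $\beta=2$.

Divide $[-1,1]$ into $\lfloor\sqrt K\rfloor$ open intervals of equal length $\lambda$. A given interval contains $\Pi_k$ with probability $\lambda^2/8\ge1/(2K)$. It therefore contains some $\Pi_k$ with probability at least $1-e^{-1/2}$. On $\A_K$, Lemma~\ref{lem:dual} requires a different multiplier value for each such interval. Together with Theorem~\ref{thm:exact}, this gives $\E R_K=\Theta(\sqrt K)$.
\end{example}

\subsection{Effect of Overlapping Groups}

Suppose that each variable has $s$ partitions, and that \eqref{eq:agg} is imposed for the groups of all of them. The rows still have unit weights, and $R$ still counts all rows.

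\begin{corollary}
\label{cor:overlap}
Assume (A1)--(A3) and fix $s\ge2$. With $s$ partitions per variable and $R\ge sn$, Theorems~\ref{thm:exact} and~\ref{thm:rate} hold with the same $d_k$ and with $\beta$ replaced by $s\beta$.
\end{corollary}

\begin{proof}
Replace $x$ by $s$ equal copies in $\Q$ and in every $P_\omega$, and charge the first-stage cost to the first copy. Aggregations of the new problem are exactly the systems of $s$ partitions for the original one. The assumptions and all face dimensions are unchanged, and $L(\varphi)$ becomes $\{(v,\dots,v):v\in L(\varphi)\}$. Such a vector is supported on a set $J'$ exactly when $v$ is supported on the set $J$ of variables with all their copies in $J'$. We have $|J'|\ge s|J|$, and equality is attainable for each $J$. Every strength is therefore multiplied by $s$.
\end{proof}

The problem with copies also shows that refinement need not attain the optimal rate. Consider the version of the rule of \cite{KLM} that splits every violated group by the sign of its residuals. Copies have equal residuals, so their partitions remain identical. With $R$ rows, the gap of this rule is at least the value $\Delta_K(R)$ of the original problem. Its exponent is thus at most $\beta$, whereas the optimal exponent is $s\beta$.

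\subsection{Discrete Costs}

Without a density, arithmetic relations among the costs can reduce the number of rows. Let $A_n(K)$ be the least size of a set of integers that contains an $n$-term arithmetic progression with difference $k$ for every $k\in[K]$. The arithmetic Kakeya conjecture of Katz and Tao is equivalent to
\begin{equation}
\label{eq:kakeya}
\lim_{n\to\infty}\lim_{K\to\infty}\frac{\log A_n(K)}{\log K}=1
\end{equation}
\cite[Theorem~1.1]{GR}. It implies the Kakeya conjecture for upper Minkowski dimension in all dimensions, and to our knowledge it remains open.

\begin{proposition}
\label{prop:kakeya}
Consider assigning one job to one of $n$ machines, so that $P_k=\Q$ is the standard simplex in $\R^n$. Let machine $i$ cost $i\,(k-\frac{K+1}2)$ in scenario $k\in[K]$. Then
\[
A_n(K)\le R_K\le nA_n(K).
\]
Hence the arithmetic Kakeya conjecture is equivalent to \eqref{eq:kakeya} with $R_K$ in place of $A_n(K)$.
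\end{proposition}

\begin{proof}
The average cost vector is zero, so the barycenter $x^*$ of the simplex minimizes $F_K$. At this point $\Pi_k=\{\vc_k+a\mathbf 1:a\in\R\}$. For multipliers from these sets, $\bar\pi$ is a multiple of $\mathbf 1$ and the last term in Lemma~\ref{lem:dual} vanishes. Shifting all values of one coordinate does not change their number, so
\[
R_K=\min_{a\in\R^K}\sum_{i=1}^n\bigl|\{a_k+ik:k\in[K]\}\bigr| .
\]
Replacing $a_k$ by $\lfloor a_k\rfloor$ replaces each set by its image under the floor function. We may therefore take $a\in\Z^K$. The least possible size of the union of the $n$ sets is then $A_n(K)$. The sum of their sizes lies between the size of the union and $n$ times that size.
\end{proof}

By \cite[Theorem~1.2]{GR}, this problem has $R_K\le K^{1-c/\log\log n+o(1)}$ for each large fixed $n$, with an absolute constant $c$. The sublinear growth is not caused by the multiple optima. Let $x$ be continuous and add one scenario with recourse cost $\|x-x^*\|_1$. This makes $x^*$ the unique optimum and, since the new scenario admits the multiplier zero, adds at most $n$ rows. The solution of each original scenario then lies in the relative interior of a face of dimension $n-1$. The inequality $R_K\ge\sum_kd_k$ can therefore fail by a power of $K$ when costs are discrete.

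\section{Conclusion}

We have determined how far the NACs of a nondegenerate sampled SMIP with continuous costs can be aggregated. Exact recovery is governed by the dimensions of the optimal faces. Approximation is governed by the position of these faces relative to the coordinate axes, as measured by matroid strength, and by the frequency of near ties. The two regimes behave differently: several partitions per variable improve the approximation exponent without limit, but leave the leading term of the exact count unchanged.

Our results are asymptotic and their constants depend on the instance. We have not tested them on the benchmarks of \cite{KLM}, which need not satisfy our assumptions. The lower bounds apply to every rule for choosing groups, whereas the matching aggregations are constructed from optimal multipliers. A natural next step is to find a refinement rule that attains the exponent $\beta$ using only solutions of aggregated master problems. It also remains to determine the exact power of the logarithm when a face of positive dimension attains the minimum in \eqref{eq:beta}.

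\end{document}
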